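# Constrained Markov Decision Processes: The Multichain Case on Compact Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Preface

A sample path constraint requires a long-run average cost to stay below a given level on almost every trajectory. For a finite Markov decision process (MDP), Ross and Varadarajan [12] treated such problems by splitting the states into strongly communicating classes, with one linear program (LP) for each class; see [3] for several constraints. On compact spaces, Kurano and Huang [6] reduced the problem to a single program LP\* over invariant measures. They assumed that every randomized stationary policy satisfies Doeblin's condition and has one ergodic class.

The later work on general spaces known to us either keeps an ergodicity hypothesis ([7]) or constrains only expectations ([5], [17]). Ergodicity often fails for deterministic systems and for the belief process of a partially observable MDP (POMDP). The limit theory of finite POMDPs and of nonexpansive models ([10], [11], [15], [16]) concerns the expectation of a single averaged reward.

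In this report we develop a multichain theory for compact, weakly continuous models. We put two states in the same class if no continuous excessive function separates them. Restricting LP\* to measures carried by one class gives a program LP°. The results are as follows.

1. **All models.** LP° bounds the constrained value. It is exactly the value if the controller may also move the state by a total expected distance $o(\log T)$ up to time $T$, in a suitable metric. With any allowance of larger order than $\log T$, the value of LP\* is attained (Theorems 3.1 and 3.2).
2. **Long finite horizons.** Suppose that, for each continuous reward, the unconstrained $n$-stage values converge uniformly to a continuous limit. Then the optimal expectation of *every* continuous functional of the time-scaled empirical measure converges. The limit is given by LPs over descending sequences of classes. The hypothesis is also necessary (Theorem 4.1).
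3. **Infinite horizon.** In nonexpansive models, and more generally under Assumption 2 below, LP° is attained within $\epsilon$ with probability at least $1-\epsilon$, without moving the state, provided the rate $\omega$ of that convergence satisfies $\int^\infty\omega(s)\,ds/s<\infty$. This integral test is sharp, already for deterministic models with one constraint (Section 5).
4. **Partial observation.** In every finite POMDP, the optimal expectation of any continuous function of a vector of unobserved average costs converges as the horizon grows (Theorem 6.1). For linear functions this is the limit value theorem of [11].

In item 3 the probability cannot in general be raised to one. We obtain almost sure statements when the dynamics are deterministic or a cost-free policy exists.

Several ideas have earlier sources. Partitions by continuous invariant or Lyapunov functions appear, for uncontrolled systems, in [13] and [1], and are related to small jumps in [4]. Excessive functions and invariant measures are used to study limit values in [10] and [15]. Tying the planning horizon to an accumulated surplus, as in Lemma 5.2, follows Mertens and Neyman [8].

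## 2. Formulation

For a compact metric space $X$, let $C(X)$ be the continuous functions with the supremum norm, and $P(X)$ the probability measures with the weak topology. Write $(h,\mu)=\int h\,d\mu$. The model consists of $S$, $\{A(x)\}$, $Q$, $r$ and $c_1,\dots,c_k$. We always assume:

(i) $S$ and $A$ are compact metric spaces, $\emptyset\ne A(x)\subset A$, and $K=\{(x,a):a\in A(x)\}$ is closed;

(ii) $r,c_1,\dots,c_k\in C(K)$ are non-negative;

(iii) $Qg(x,a):=\int g(y)Q(dy|x,a)$ belongs to $C(K)$ for every $g\in C(S)$.

Functions on $S$ are also regarded as functions on $K$. A *pair* $(\nu,\pi)$ is an initial distribution together with a Borel, randomized, history-dependent policy. It determines the law of the states and actions $(X_t,\Delta_t)_{t\ge0}$. Policies may use auxiliary random variables, since conditioning on the state-action history removes them without changing this law.

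We use the following standard fact. The laws of the first $n$ state-action pairs from $x$ form a compact convex set, with closed graph in $x$. Hence any continuous functional of this law is optimized, for all $x$ at once, by one Borel policy ([2], Propositions 7.27 and 7.33).

Put
$$\hat\mu_T=\frac1T\sum_{t<T}\delta_{(X_t,\Delta_t)},\qquad \tilde R=\liminf_T\,(r,\hat\mu_T),\qquad \tilde C^i=\limsup_T\,(c_i,\hat\mu_T).$$
For $\alpha\in\mathbb R^k$, the problem of [6] is

**Problem (A):** maximize $\operatorname{ess\,inf}\tilde R$ over the pairs for which $\tilde C^i\le\alpha_i$ almost surely $(i=1,\dots,k)$.

Its value is denoted by $\mathrm{val}(\alpha)$, with $\sup\emptyset=-\infty$. We write $c=(c_i)$ and $\tilde C=(\tilde C^i)$. Vector inequalities, and expressions such as $\alpha+\epsilon$, are understood coordinatewise.

The unconstrained $n$-stage value of a reward $f\in C(K)$ is
$$v_n^f(x)=\max_\pi E_x^\pi(f,\hat\mu_n).$$

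Section 3 uses only (i)–(iii). Sections 4 and 5 add hypotheses on $v_n^f$, and Section 6 treats POMDPs.

## 3. Classes and related linear programs

Let
$$M=\{\mu\in P(K):(g,\mu)=(Qg,\mu)\text{ for all }g\in C(S)\},$$
$$\mathcal E=\{u\in C(S):Qu\le u\text{ on }K\}.$$
The members of $\mathcal E$ are the continuous excessive functions. Write $x\sim y$ if $u(x)=u(y)$ for all $u\in\mathcal E$, and call the equivalence classes simply *classes*.

Fix a dense sequence $(u_l)_{l\ge1}$ in $\{u\in\mathcal E:0\le u\le1\}$. The classes are the fibres of the continuous map $x\mapsto(u_l(x))_l$. They are therefore compact, and they form a compact metrizable space.

For a class $z$, let $M(z)$ be the set of $\mu\in M$ whose state marginal is carried by $z$. Put
$$\mathrm{var}(\mu)=\sum_l4^{-l}\big[(u_l^2,\mu)-(u_l,\mu)^2\big],\qquad M^\circ=\bigcup_zM(z)=\{\mu\in M:\mathrm{var}(\mu)=0\}.$$
The set $M^\circ$ is compact. We consider two programs.

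**LP\*:** maximize $(r,\mu)$ subject to $(c,\mu)\le\alpha$, $\mu\in M$.

**LP°:** maximize $(r,\mu)$ subject to $(c,\mu)\le\alpha$, $\mu\in M^\circ$.

Thus LP° solves one LP in each class and takes the best. Its value is denoted by $\lambda(\alpha)$. In a finite model, the classes with $M(z)\neq\emptyset$ are those of [12]. Under the ergodicity hypothesis of [6] there is only one such class, and the two programs coincide by Lemma 3.2 below.

In this section we also consider pairs *with corrections*. The state $Y_t$ produced by the law of motion may then be replaced by any $X_t\in S$, at price $d(Y_t,X_t)$, before $\Delta_t\in A(X_t)$ is chosen. Here $d$ is the given metric plus $\sum_l2^{-l}|u_l(x)-u_l(y)|$, which defines the same topology. Put $D_T=\sum_{t\le T}d(Y_t,X_t)$. There are no corrections unless we say so.

**Lemma 3.1.** Consider any pair.

(i) If $u\in\mathcal E$, $0\le u\le1$ and $b_t=E(1-u(X_t))^2$, then
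$$E(u(X_t)-u(X_s))^2\le b_t-b_s\qquad(s\le t).$$

(ii) If $g\in C(S)$, then $(g-Qg,\hat\mu_T)\to0$ almost surely, and $E|(g-Qg,\hat\mu_T)|\le3\|g\|/\sqrt T$.

With corrections, and for Lipschitz $u$ and $g$, the two inequalities hold after adding $2\,\mathrm{Lip}(u)ED_t$ to $b_t$ and $\mathrm{Lip}(g)ED_T/T$ to the bound in (ii).

*Proof.* Put $w_t=1-u(X_t)$. Then
$$E(w_t-w_s)^2=Ew_t^2-Ew_s^2-2E[w_s(w_t-w_s)].$$
The last expectation is non-negative, because $w_t$ is a non-negative submartingale. With corrections it is at least $-\mathrm{Lip}(u)E(D_t-D_s)$.

For (ii), as in [6], the sum $T(g-Qg,\hat\mu_T)$ equals $g(X_0)-g(X_T)$ plus a martingale with bounded increments of variance at most $\|g\|^2$. Corrections add at most $\mathrm{Lip}(g)D_T$. ∎

**Lemma 3.2.** Each non-empty $M(z)$ is a closed face of $M$. Every extreme point of $M$ is the marginal of an ergodic stationary state-action chain and lies in $M^\circ$.

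*Proof.* The first assertion is clear. Disintegrating $\mu\in M$ gives a stationary policy and a stationary chain with marginal $\mu$. If the chain is not ergodic, restricting $\mu$ to an invariant set and to its complement shows that $\mu$ is not extreme.

For a stationary chain $b_t$ is constant, so $u_l(X_t)=u_l(X_0)$ almost surely. If the chain is ergodic, each $u_l(X_0)$ is therefore almost surely constant. ∎

**Theorem 3.1.** For every pair $(\nu,\pi)$ there is a random class $Z$ such that:

(i) almost surely, every limit point of $(\hat\mu_T)$ lies in $M(Z)$;

(ii) $Eu(Z)\le(u,\nu)$ for all $u\in\mathcal E$.

In particular $\tilde R\le\lambda(\tilde C)$ almost surely, and $\mathrm{val}(\alpha)\le\lambda(\alpha)$.

*Proof.* The bounded supermartingales $u_l(X_t)$ converge. Hence the class of $X_t$ converges to a class $Z$ satisfying (ii). A limit point $\mu$ of $(\hat\mu_T)$ has $(|u_l-u_l(Z)|,\mu)=0$ for every $l$. It lies in $M$ by Lemma 3.1(ii), applied to a countable dense set of $g$. Finally, $(r,\mu)\ge\tilde R$ and $(c,\mu)\le\tilde C$. ∎

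**Theorem 3.2.** Allow corrections.

(i) If $ED_T=o(\log T)$, then $\tilde R\le\lambda(\tilde C)$ almost surely.

(ii) If LP° is feasible, some pair with $ED_T=o(\log T)$ has $\tilde C\le\alpha$ and $\tilde R=\lambda(\alpha)$ almost surely.

(iii) If LP\* is feasible and $\beta(T)/\log T\to\infty$, some pair with $D_T=O(\beta(T))$ has $\tilde C\le\alpha$ and attains the value of LP\* almost surely.

*Proof.* (i) Let $b_t$ be the sum, with weights $4^{-l}$, of the sequences that Lemma 3.1(i) attaches to the $u_l$. Since $\mathrm{Lip}(u_l)\le2^l$, it is non-decreasing and $o(\log t)$. Hence $\liminf_T(b_{NT}-b_T)=0$ for each integer $N\ge2$. Comparing $u_l(X_t)$ with $u_l(X_T)$ gives
$$E\,\mathrm{var}(\hat\mu_{NT})\le1/N+b_{NT}-b_T.$$
By this and Lemma 3.1(ii), there is a deterministic sequence of times along which, almost surely, all limit points of $\hat\mu_T$ lie in $M^\circ$. Conclude as in Theorem 3.1.

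(ii) Define $h_0(x,y)=d(x,y)$ and
$$h_{n+1}(x,y)=\min\Big\{d(x,y),\ \min_{(x',a)\in K}\Big[d(x,x')+\int h_n(\cdot,y)\,dQ(\cdot|x',a)\Big]\Big\}.$$
This is the least expected price of a transfer from $x$ exactly to $y$ in at most $n$ steps. The $h_n$ decrease and are 1-Lipschitz in each variable, so they converge uniformly to some $h$. We have $-h(\cdot,y)\in\mathcal E$ and $h(y,y)=0$. Therefore
$$e_n:=\max_{x\sim y}h_n(x,y)\to0.$$

Let $z$ be an optimal class. Apply Carathéodory's theorem at the optimal boundary point of the image of $M(z)$ in $\mathbb R^{k+1}$. This gives an optimal solution $\mu=\sum_{i=0}^k\theta_i\mu_i$, a convex combination of extreme points of $M(z)$.

Run the $k+1$ ergodic chains of Lemma 3.2 in turn. Each stays in $z$, and each is resumed, after a transfer, at the state where it was left. In epoch $p=1,2,\dots$ play $m_p$ rounds. In a round, chain $i$ runs for $\lceil\theta_i2^p/m_p\rceil$ steps and is followed by a transfer of at most $p$ steps. Choose $m_p\le p$ with $m_p\to\infty$ and $m_pe_p\to0$.

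The transfers, and any single round, occupy a vanishing fraction of the elapsed time. The ergodic theorem therefore gives $\hat\mu_T\to\mu$ almost surely. Moreover
$$ED_T\le(k+1)\sum_{p\le1+\log_2T}m_pe_p=o(\log T).$$

(iii) Use extreme points of $M$, make each transfer by a single correction, and let $m_p$ increase to infinity slowly enough. ∎

## 4. Long finite horizons

From now on there are no corrections.

**Assumption 1.** For each $f\in C(K)$, the functions $v_n^f$ converge uniformly to a continuous function $g_f$.

Dynamic programming gives $(n+1)v_{n+1}^f\ge f+nQv_n^f$, and $\|v^f_{n+1}-v^f_n\|\to0$. The stationary chain of $\mu\in M$ gives $(v_n^f,\mu)\ge(f,\mu)$. Hence
$$g_f\in\mathcal E,\qquad(g_f,\mu)\ge(f,\mu)\quad(\mu\in M).\tag{4.1}$$
The same holds for any continuous uniform limit of a subsequence.

A *test family* is a compact convex subset $\mathcal D$ of the unit ball of $C(K)$ such that $1\in\mathcal D=-\mathcal D$, $\mathcal D$ is closed under pairwise maxima, and the multiples of $\mathcal D$ are dense in $C(K)$.

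A model is *nonexpansive* if $A(x)=A$ and, for some compatible metric on $S$, each map $x\mapsto Q(\cdot|x,a)$ is 1-Lipschitz in the Kantorovich distance. The next lemma is essentially contained in [10].

**Lemma 4.1.** Nonexpansive models, and the belief models of POMDPs with finitely many states, actions and signals, satisfy Assumption 1. They have a test family $\mathcal D$ such that $g_f\in\mathcal D$ for all $f\in\mathcal D$.

*Proof.* In the first case, take the functions bounded by 1 and 1-Lipschitz for the sum metric on $S\times A$.

In the second case $S$ is a simplex. Take the functions $f$ such that the positively homogeneous extension of each $f(\cdot,a)$ is 1-Lipschitz in $\ell^1$. Their multiples include all Lipschitz functions. For a homogeneous $g$ we have $Qg(p,a)=\sum_yg(pP_{a,y})$, where the $P_{a,y}$ are non-negative matrices whose sum over the signals $y$ is stochastic.

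In both cases, induction on the dynamic programming equation gives $v_n^f\in\mathcal D$ for $f\in\mathcal D$. Let $g$ and $g'$ be limits of two subsequences. Taking limits of optimal expected empirical measures, we have $g'(x)=(f,\mu)$ for some $\mu\in M$ with $(u,\mu)\le u(x)$ for all $u\in\mathcal E$. By (4.1), $g'(x)\le(g,\mu)\le g(x)$. By symmetry $g=g'$. The case of general $f$ follows by scaling and approximation. ∎

Define the time-scaled empirical measure and the corresponding value by
$$\eta_T=\frac1T\sum_{t<T}\delta_{(t/T,X_t,\Delta_t)}\in\mathcal P:=P([0,1]\times K),\qquad V_T(\nu,\varphi)=\max_\pi E_\nu^\pi\varphi(\eta_T),$$
where $\varphi\in C(\mathcal P)$. We write $V_T(x,\varphi)$ when $\nu=\delta_x$. Let $[\mu_1,\dots,\mu_m]\in\mathcal P$ be the measure equal to $ds\otimes\mu_j$ on the $j$th of $m$ equal time intervals.

A random sequence $(\mu_1,\dots,\mu_m)$ in $M^\circ$ *descends from* $\nu$ if, for all $u\in\mathcal E$,
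$$E(u,\mu_1)\le(u,\nu),\qquad E[(u,\mu_{j+1})\mid\mu_1,\dots,\mu_j]\le(u,\mu_j)\quad(1\le j<m).\tag{4.2}$$
These are closed linear conditions on its law. So the following is a linear program.

**LP$_m$:** maximize $E\varphi([\mu_1,\dots,\mu_m])$ subject to (4.2).

Let $L_m(\nu,\varphi)$ be its value.

**Theorem 4.1.** Assumption 1 holds if and only if, for every $\varphi\in C(\mathcal P)$ and every convergent sequence $\nu_T\to\nu$, both limits below exist and
$$\lim_{T\to\infty}V_T(\nu_T,\varphi)=\lim_{m\to\infty}L_m(\nu,\varphi).$$

We divide the proof into three lemmas. The first holds in every model.

**Lemma 4.2.** There are numbers $\epsilon_m\to0$, depending only on $\varphi$, such that $\limsup_TV_T(\nu_T,\varphi)\le L_m(\nu,\varphi)+\epsilon_m$.

*Proof.* Fix $m$ and use optimal policies. After discarding $o(T)$ steps we may suppose $T=m\ell^2$. Divide time into $m$ periods, each made of $\ell$ blocks of length $\ell$. Choose one block uniformly from each period, the choices being independent of each other and of the process. Let $\mu_j^T$ be the empirical measure of the $j$th chosen block, and $t_j$ the first time after that block.

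Let $u\in\mathcal E$ and $0\le u\le1$. Averaging Lemma 3.1(i) over the blocks of a period gives
$$E\big((u-u(X_{t_j}))^2,\mu_j^T\big)\le1/\ell.\tag{4.3}$$
The supermartingale property gives $E(u,\mu_1^T)\le(u,\nu_T)$ and, for continuous $\chi\ge0$,
$$E\big[\chi(\mu_1^T,\dots,\mu_j^T)\big((u,\mu_{j+1}^T)-u(X_{t_j})\big)\big]\le0.$$
Together with (4.3) and Lemma 3.1(ii), this shows that every limit law of $(\mu_j^T)_{j\le m}$ is carried by $(M^\circ)^m$ and satisfies (4.2).

Given the whole trajectory, the $\mu_j^T$ are independent, and their means are the empirical measures of the periods. Hence, for Lipschitz $f$ on $[0,1]\times K$,
$$E\big|(f,\eta_T)-(f,[\mu_1^T,\dots,\mu_m^T])\big|\le\frac{2\,\mathrm{Lip}(f)}m+\frac{\|f\|}{\sqrt m}.$$
Countably many such $f$ determine the topology of $\mathcal P$, and $\varphi$ is uniformly continuous. The lemma follows. ∎

For the other two lemmas, suppose that Assumption 1 holds. Let $W(x,\varphi)$ be the infimum of $\liminf_jV_{T_j}(x_j,\varphi)$ over all $T_j\to\infty$ and $x_j\to x$. It is lower semicontinuous in $x$ and 1-Lipschitz in $\varphi$. For a class $z$, put $w(z,\varphi)=\min_{x\in z}W(x,\varphi)$.

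**Lemma 4.3.** If $\mu\in M$ and $(u,\mu)\le(u,\nu)$ for all $u\in\mathcal E$, then $(W(\cdot,\varphi),\nu)\ge(W(\cdot,\varphi),\mu)$.

*Proof.* Let $h\le W(\cdot,\varphi)$ be continuous. By compactness, $V_T(\cdot,\varphi)\ge h-o(1)$ uniformly.

Fix $N$. Follow a policy optimal for $v_N^h$ until an independent time $\tau$, uniform on $\{0,\dots,N-1\}$. Then start a policy optimal for $V_T$. A bounded delay changes $\varphi(\eta_T)$ by $o(1)$. So, uniformly in $x$,
$$V_T(x,\varphi)\ge E_xh(X_\tau)-o(1)=v_N^h(x)-o(1).$$
Letting $T\to\infty$ and then $N\to\infty$ gives $W(\cdot,\varphi)\ge g_h$. By (4.1),
$$(W(\cdot,\varphi),\nu)\ge(g_h,\nu)\ge(g_h,\mu)\ge(h,\mu).$$
Now let $h$ increase to $W(\cdot,\varphi)$. ∎

For $0<\theta<1$, let $\mu*_\theta\eta\in\mathcal P$ be $ds\otimes\mu$ on $[0,\theta]$, followed by a copy of $\eta$ rescaled to $[\theta,1]$ with mass $1-\theta$.

**Lemma 4.4.** If $\mu\in M(z)$, then
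$$w(z,\varphi)\ge w(z,\varphi(\mu*_\theta\cdot))\quad\text{and}\quad w(z,\varphi)\ge\varphi([\mu]).$$

*Proof.* First let $\mu$ be extreme in $M(z)$, hence in $M$. Let $x_T\to x\in z$ along any sequence of horizons, and put $n=\lfloor\theta T\rfloor$. Let $\mathcal G$ be the compact convex set of 1-Lipschitz functions on $K$ bounded by 1. The minimax theorem [14] gives
$$\min_\pi\max_{f\in\mathcal G}\big[(f,\mu)-E_{x_T}^\pi(f,\hat\mu_n)\big]=\max_{f\in\mathcal G}\big[(f,\mu)-v_n^f(x_T)\big].$$
The right side tends to zero. Indeed, $v_n^f(x_T)\to g_f(x)$ uniformly on $\mathcal G$, and $g_f(x)=(g_f,\mu)\ge(f,\mu)$. So there are policies with $E\hat\mu_n\to\mu$.

Fix $0<s<1$. By Lemma 3.1(ii), any joint limit in law $(\mu',\mu'')$ of the empirical measures on $[0,sn)$ and $[sn,n)$ takes values in $M^2$. It satisfies $sE\mu'+(1-s)E\mu''=\mu$. An extreme point is the barycentre of no probability measure on $M$ other than its own point mass ([9], Proposition 1.4). Hence $\mu'=\mu''=\mu$ almost surely. It follows that $\eta_n\to[\mu]$ in probability.

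We also have $E(\mathrm{dist}(\cdot,z),\hat\mu_n)\to0$. So there are deterministic times $\tau_T<n$ with $\tau_T/n\to1$ and $E\,\mathrm{dist}(X_{\tau_T},z)\to0$. At time $\tau_T$, switch to a policy optimal for $V_{T-\tau_T}(\cdot,\varphi')$, where $\varphi'=\varphi(\mu*_\theta\cdot)$. This gives
$$V_T(x_T,\varphi)\ge EV_{T-\tau_T}(X_{\tau_T},\varphi')-o(1)\ge w(z,\varphi')-o(1).$$
The last inequality follows from the definition of $W$ and the compactness of $z$. This proves the first assertion for extreme $\mu$.

For general $\mu\in M(z)$, use the Krein–Milman theorem. On $[0,\theta]$, the measure $ds\otimes\mu$ is a weak limit of measures that use extreme points of $M(z)$ on finitely many successive intervals. Apply the extreme case to each interval in turn and pass to the limit. The second assertion follows as $\theta\uparrow1$. ∎

*Proof of Theorem 4.1.* Under Assumption 1 we show, by induction on $m$, that
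$$(W(\cdot,\varphi),\nu)\ge L_m(\nu,\varphi)\quad\text{for all }\nu,\varphi.\tag{4.4}$$
Let $(\mu_1,\dots,\mu_m)$ descend from $\nu$, and let $z$ be the class of $\mu_1$. Almost surely, given $\mu_1$, the sequence $(\mu_2,\dots,\mu_m)$ descends from $\delta_y$ for every $y\in z$. Lemma 4.4 and the induction hypothesis give
$$(W(\cdot,\varphi),\mu_1)\ge w(z,\varphi(\mu_1*_{1/m}\cdot))\ge E[\varphi([\mu_1,\dots,\mu_m])\mid\mu_1].$$
For $m=1$, the inequality between the outer terms follows from the second assertion of Lemma 4.4. Take expectations and apply Lemma 4.3 to $E\mu_1$. This proves (4.4).

As in Lemma 4.3, continuous minorants of $W$ show that $\liminf_TV_T(\nu_T,\varphi)\ge(W(\cdot,\varphi),\nu)$. Together with Lemma 4.2, this proves the formula.

Conversely, take $\varphi(\eta)=(f,\eta)$ with $f\in C(K)$. The formula says that $v_T^f(x_T)$ converges to a limit depending only on $x$ whenever $x_T\to x$. On a compact metric space this means uniform convergence to a continuous function. ∎

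**Corollary 4.1.** Under Assumption 1, for each $\nu$ and Lebesgue-almost every $(\beta,\alpha)$, the quantity
$$\sup_\pi P_\nu^\pi\big((r,\hat\mu_T)\ge\beta,\ (c,\hat\mu_T)\le\alpha\big)$$
converges as $T\to\infty$.

*Proof.* Insert a continuous function between the indicators for $(\beta,\alpha)$ and for $(\beta-\epsilon,\alpha+\epsilon)$. The upper limit at the first point is then at most the lower limit at the second. By monotonicity, the upper and lower limits agree at all but countably many points of each line with direction $(-1,1,\dots,1)$. ∎

## 5. The infinite horizon and an integral test

On an infinite horizon the controller may have to alternate forever between different parts of a class. Each passage can cause a small irreversible loss, and these losses must be summable.

**Assumption 2.** Assumption 1 holds, and there is a test family $\mathcal D$ such that:

(a) $g_f\in\mathcal D$ for every $f\in\mathcal D$;

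(b) $\displaystyle\int_1^\infty\omega(s)\frac{ds}s<\infty$, where $\displaystyle\omega(s)=\sup_{n\ge s}\ \sup_{f\in\mathcal D}\ \sup_{x\in S}\big(g_f(x)-v_n^f(x)\big)$.

For the models of Lemma 4.1, only (b) is a restriction.

For $\varphi\in C(P(K))$, let $L_1(\nu,\varphi)$ again denote the maximum of $E\varphi(\mu)$ over random $\mu\in M^\circ$ descending from $\nu$.

**Theorem 5.1.** Under Assumption 2, for every $\nu$ and every $\varphi\in C(P(K))$,
$$\sup_\pi E_\nu^\pi\liminf_T\varphi(\hat\mu_T)=\sup_\pi E_\nu^\pi\limsup_T\varphi(\hat\mu_T)=L_1(\nu,\varphi).$$

The proof rests on two lemmas. Fix $\mu\in M(z)$ and put
$$\mathcal D_\mu=\{f\in\mathcal D:(f,\mu)=0\},\qquad\rho=\rho_\mu=\sup_{f\in\mathcal D_\mu}(-g_f)\ge0.$$
Since $\mathcal D$ is compact and closed under maxima, (a) gives $\rho\in\mathcal D$. By (4.1), $-\rho\in\mathcal E$ and $\rho=0$ on $z$. In particular, $\rho$ itself belongs to $\mathcal D_\mu$.

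**Lemma 5.1.** Let $0<\gamma\le1/8$, and let $\ell\ge1/\gamma$ be an integer. There is a policy such that, for all $x\in S$ and $f\in\mathcal D_\mu$,
$$E_x\rho(X_\ell)\le\rho(x)+\frac{2\omega(\ell)}\gamma,\qquad E_x\sum_{t<\ell}f(X_t,\Delta_t)\le2\ell\big(\rho(x)+\omega(\ell)+\gamma\big).$$

*Proof.* Put $n=\ell+\lceil\gamma\ell\rceil$. The minimax theorem gives
$$\min_\pi\max_{f\in\mathcal D_\mu}E_x^\pi(f,\hat\mu_n)=\max_{f\in\mathcal D_\mu}\big(-v_n^{-f}(x)\big)\le\rho(x)+\omega(\ell).$$
Use a minimizing policy. The numbers $a_t=E_x\rho(X_t)-\rho(x)$ are non-negative and non-decreasing. Taking $f=\rho$ gives
$$(n-\ell)a_\ell\le\sum_{t<n}a_t\le n\omega(\ell).$$
Both assertions now follow from $\gamma\ell\le n-\ell\le2\gamma\ell$, $n\le2\ell$ and $|f|\le1$. ∎

**Lemma 5.2.** For each neighbourhood $O$ of $\mu$ there is $\gamma>0$ with the following property. For every $\epsilon>0$, some policy satisfies
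$$P_x(\hat\mu_T\in O\text{ for all large }T)\ge1-\rho(x)/\gamma-\epsilon\qquad(x\in S).$$

*Proof.* The symmetric set $\mathcal D_\mu$ contains $(f-(f,\mu))/2$ for every $f\in\mathcal D$. So there are $f_1,\dots,f_p\in\mathcal D_\mu$ and $0<\gamma\le1/8$ such that $O$ contains every $\mu'$ with $\max_i(f_i,\mu')\le9\gamma$.

For a large constant $b$, define the accounts
$$B_t^i=b+\sum_{s<t}\big(8\gamma-f_i(X_s,\Delta_s)\big).$$
We play in blocks $j=0,1,\dots$. At the start of block $j$, let $x_j$ be the state, $B_j$ the smallest account, and $H_j$ the sum of the reciprocals of the $p$ accounts. Put $\ell_j=\lfloor\gamma B_j/8\rfloor$. Fix $b_0$ so large that $B_j\ge b_0$ implies
$$\ell_j\ge1/\gamma,\qquad\ell_j\ge\gamma B_j/16,\qquad\omega(\ell_j)\le\gamma.$$
Let $J$ be the first $j$ with $\rho(x_j)>\gamma$ or $B_j<b_0$. For $j<J$, block $j$ consists of $\ell_j$ steps of the policy of Lemma 5.1. If $J<\infty$, the play afterwards is arbitrary.

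During block $j<J$ an account changes by at most $2\ell_j\le B_j/2$. So on $\{J=\infty\}$ all accounts stay positive, and $\hat\mu_T\in O$ for large $T$. It remains to estimate $P_x(J<\infty)$.

Condition on the history at the start of block $j<J$. Let $B$ be one of the accounts and $\xi$ its increment over the block. Lemma 5.1 gives $E\xi\ge2\gamma\ell_j$. Since $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$,
$$E\frac1{B+\xi}\le\frac1B\Big(1-\frac{2\gamma\ell_j}B+\frac{8\ell_j^2}{B^2}\Big)\le\frac1B-\frac{\gamma\ell_j}{B^2}.$$
For the smallest account, the subtracted term is at least $\kappa H_j$, where $\kappa=\gamma^2/(16p)$. Summing over the accounts and iterating gives
$$E_x[H_j;J\ge j]\le(1-\kappa)^jp/b.$$

Put $q=(1-\kappa)^{-1/2}$ and $G_j=\{J\ge j,\ B_j<\sqrt b\,q^j\}$. Markov's inequality gives $P_x(G_j)\le pq^{-j}/\sqrt b$. Consequently, uniformly in $x$, the probability of stopping because $B_j<b_0$ tends to zero as $b\to\infty$. By (b), also uniformly in $x$,
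$$E_x\sum_{j<J}\omega(\ell_j)\le\sum_{j\ge0}\Big[\omega\big(\gamma\sqrt b\,q^j/16\big)+2P_x(G_j)\Big]\to0.$$
The first inequality of Lemma 5.1 now gives $E_x\rho(x_{j\wedge J})\le\rho(x)+o(1)$, uniformly in $j$ and $x$. So the probability of stopping because $\rho(x_j)>\gamma$ is at most $\rho(x)/\gamma+o(1)$. ∎

*Proof of Theorem 5.1.* Given a policy, take $Z$ from Theorem 3.1 and choose measurably a maximizer of $\varphi$ on $M(Z)$. This random measure descends from $\nu$. Hence $E\limsup_T\varphi(\hat\mu_T)\le L_1(\nu,\varphi)$.

For the lower bound, suppose $0\le\varphi\le1$ and fix $\epsilon>0$. For $\mu\in M^\circ$, apply Lemma 5.2 to $O=\{\varphi>\varphi(\mu)-\epsilon\}$, and put $h_\mu=\varphi(\mu)-\rho_\mu/\gamma_\mu$. The resulting policy satisfies
$$E_x\liminf_T\varphi(\hat\mu_T)\ge h_\mu(x)-2\epsilon\qquad(x\in S).$$
The open sets $\{\mu':(h_\mu,\mu')>\varphi(\mu')-\epsilon\}$ cover $M^\circ$. Take a finite subcover, and let $h$ be the maximum of the corresponding $h_\mu$. Then $(h,\mu')\ge\varphi(\mu')-\epsilon$ on $M^\circ$.

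Follow a policy optimal for $v_N^h$ until an independent uniform time $\tau<N$. Then use the policy attached to an $h_\mu$ that attains $h(X_\tau)$. If $N$ is large and $\mu'$ descends from $\nu$, then (4.1) gives
$$Eh(X_\tau)=(v_N^h,\nu)\ge(g_h,\nu)-\epsilon\ge E(g_h,\mu')-\epsilon\ge E\varphi(\mu')-2\epsilon.$$
So this policy obtains at least $L_1(\nu,\varphi)-4\epsilon$. ∎

**Corollary 5.1.** Suppose that Assumption 2 holds.

(i) If LP° is feasible, then for each $\epsilon>0$ some pair satisfies
$$P\big(\tilde R\ge\lambda(\alpha)-\epsilon,\ \tilde C\le\alpha+\epsilon\big)\ge1-\epsilon.$$

(ii) If the transitions are deterministic, then $\mathrm{val}(\alpha)=\lambda(\alpha)$ whenever $\lambda(\alpha-\epsilon)\to\lambda(\alpha)$ as $\epsilon\downarrow0$, hence for almost every $\alpha$.

(iii) Suppose that some policy has $\tilde C=0$ almost surely from every state. Then, for each $\nu$ and almost every $\alpha>0$,
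$$\sup\{E_\nu^\pi\tilde R:\tilde C\le\alpha\text{ a.s.}\}=\max\{E(r,\mu):\mu\text{ descends from }\nu,\ (c,\mu)\le\alpha\text{ a.s.}\}.$$

*Proof.* For (i), apply Lemma 5.2 to an optimal solution of LP°, starting in its class. For (ii), apply (i) at $\alpha-\epsilon$ and follow a single trajectory in the resulting event. The reverse inequality is Theorem 3.1.

In (iii), the upper bound follows from Theorem 3.1 and measurable selection. For the lower bound, repeat the last proof with $\varphi=(r,\cdot)$ on the compact set $M^\circ\cap\{(c,\cdot)\le\alpha-\epsilon\}$. Take each $O$ inside $\{(c,\cdot)\le\alpha\}$, and use the cost-free policy when $J<\infty$. The constraints then hold almost surely. The right side is monotone in $\alpha$, so for almost every $\alpha$ we may let $\epsilon\downarrow0$. ∎

Part (iii) concerns the criterion of [12].

The probability in (i) cannot always be one. Take states $0,1,\dagger$, with $\dagger$ absorbing, and let $r=c$ be the indicator of state 1. In states 0 and 1, action $a\in[0,1/2]$ switches to the other state with probability $a$, leads to $\dagger$ with probability $a^2$, and otherwise does nothing. The model is nonexpansive, and using $a=n^{-1/2}$ shows that $\omega(s)=O(s^{-1/2})$. For $0<\alpha<1$ we have $\lambda(\alpha)=\alpha$. But $\mathrm{val}(\alpha)=0$, since every attempt to switch risks absorption.

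For linear $\varphi$ in a nonexpansive model, no rate condition is needed [15]. With one constraint this is no longer so.

Let $\psi$ be continuous and non-decreasing on $[0,1]$, with $\psi(0)=0<\psi(a)$ for $a>0$. Take $S=[0,1]^2$, $A=[-1,1]$, $r=x^2(1-y)$, $c=x$, and the deterministic transition
$$(x,y)\longmapsto\big((x+a)^+\wedge1,\ (y+|a|\psi(|a|))\wedge1\big).\tag{5.1}$$
Here $y$ measures wear, and slow motion causes little wear. The model is nonexpansive in the $\ell^1$ metric. We use the test family of Lemma 4.1.

**Theorem 5.2.** In model (5.1), $\omega(s)=O(\psi(s^{-1/2})+s^{-1/2})$. For $0<\alpha<1$ we have $\lambda(\alpha)=\alpha$, and
$$\mathrm{val}(\alpha)=\begin{cases}\alpha&\text{if }\int_0^1\psi(a)\,da/a<\infty,\\ \alpha^2&\text{otherwise.}\end{cases}$$
Consequently, let $\omega_0$ be any non-increasing function on $[1,\infty)$ that tends to zero and satisfies $\omega_0(s)\ge s^{-1/2}$ and $\int_1^\infty\omega_0(s)\,ds/s=\infty$. Then Theorem 5.1 and Corollary 5.1(i), (ii) become false if (b) is replaced by $\omega=O(\omega_0)$.

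*Proof.* Since $-y\in\mathcal E$, and $x$ can be changed with arbitrarily little wear, the classes are the horizontal segments. Mixing the rest points $(0,0)$ and $(1,0)$, and using $r\le c$, gives $\lambda(\alpha)=\alpha$.

Let $f\in\mathcal D$. The invariant measures carried by levels at least $y$ form a closed face of $M$. Hence $g_f(x,y)\le(f,\mu)$ for an extreme $\mu$ carried by a single level $y'\ge y$. That level can be reached exactly in at most $\lceil1/\psi(1)\rceil$ steps.

- If $y'<1$, invariance forces $a=0$, so $\mu$ is a point mass at some $(x',y',0)$. Moving to $x'$ in $\lceil\sqrt n\rceil$ equal steps adds at most $\psi(n^{-1/2})$ to the wear. We then rest.
- If $y'=1$, then $v_n^f\ge(f,\mu)$ at some point of this level, and that point can be reached in one more step.

This proves the bound on $\omega$. When the integral converges, Corollary 5.1(ii) gives $\mathrm{val}(\alpha)=\alpha$.

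Suppose the integral diverges. We claim that on every trajectory
$$\liminf_T\big[(r,\hat\mu_T)-(c,\hat\mu_T)^2\big]\le0.\tag{5.2}$$
This is clear if $y_t\to1$. Otherwise $\sum_t|a_t|\psi(|a_t|)<\infty$.

Fix $\epsilon\in(0,1)$ and an integer $N\ge2$. If $\sum|a_t|\ge2\epsilon$ over $[N^j,N^{j+1})$, then steps of size at least $\epsilon N^{-j-1}$ contribute at least $\epsilon$ to this sum. They cause wear at least $\epsilon\psi(\epsilon N^{-j-1})$. These quantities have an infinite sum over $j$.

So, for infinitely many $j$, the coordinate $x_t$ varies by less than $2\epsilon$ on that interval. At $T=N^{j+1}$, its variance under $\hat\mu_T$ is then at most $4\epsilon^2+1/N$. This proves (5.2), and hence $\tilde R\le\tilde C^2$. Resting at $(\alpha,0)$ attains $\alpha^2$.

For the last assertion take $\psi(a)=\int_{1/2}^1\omega_0((sa)^{-2})\,ds$. Then $\omega_0(4a^{-2})\le2\psi(a)\le\omega_0(a^{-2})$, so the integral diverges and $\omega=O(\omega_0)$. The bound $\tilde R\le\tilde C^2$ contradicts Corollary 5.1(i), (ii). For $\varphi=(r,\cdot)-(c,\cdot)^2$ we have $L_1(\delta_{(0,0)},\varphi)\ge1/4$, so (5.2) contradicts the conclusion of Theorem 5.1. ∎

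## 6. Partially observable processes

Consider a POMDP with finitely many actions and signals, and with hidden states $\xi_t$ in a finite set $I$. Let $c:I\times A\to\mathbb R^k$ be a cost vector, which need not be observed. For an initial law $p$ and a continuous $F:\mathbb R^k\to\mathbb R$, put
$$C_T=\frac1T\sum_{t<T}c(\xi_t,\Delta_t),\qquad J_T(p)=\sup_\pi E_p^\pi F(C_T).$$
The supremum is over policies that use only past actions and signals.

**Theorem 6.1.** In every finite POMDP, $J_T$ converges uniformly on $P(I)$.

*Proof.* The $J_T$ are Lipschitz with a common constant, so it suffices to fix $p$. By scaling and approximation, assume $|c|\le1$ in the Euclidean norm, $|F|\le1$, and that $F$ is 1-Lipschitz.

The average $C_T$ is not a function of the belief trajectory. We therefore enlarge the model before applying Theorem 4.1.

Fix $m$. Add to the hidden state a *phase* $j\in\{1,\dots,m+1\}$ and a *register* $\ell\in I^m$. The phase starts at 1. At each step the controller may raise it by one, so it is always known. For $j\le m$, the entry $\ell_j$ records the hidden state at the start of phase $j$; initially all entries equal $\xi_0$. In phases $j\le m$ the original dynamics apply. In phase $m+1$ nothing moves and the signal is constant.

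This is a finite POMDP. Run it for $2T$ steps. Let $p_t$ be its belief and $N_j$ the time spent in phase $j$. With $\sigma=1/(2|I|\sqrt m)$, define the continuous functions
$$b_{j,i}(p',a)=\frac{E_{p'}[c(\xi,a);\ \text{phase }j,\ \ell_j=i]}{\max\{p'(\text{phase }j,\ \ell_j=i),\ \sigma\}}.$$
Put
$$B(\ell)=\frac1T\sum_{t<2T}\sum_{j\le m}b_{j,\ell_j}(p_t,\Delta_t),\qquad\Theta=\sum_{j\le m}\Big|\frac{N_j}T-\frac1m\Big|,$$
$$G=\sum_{\ell\in I^m}F(B(\ell))\,\frac1T\sum_{t<2T}p_t(\text{phase }m+1,\ \text{register }\ell).$$
Then $G-(2+2\sqrt m)\Theta$ is a continuous function, not depending on $T$, of the empirical measure of beliefs and actions. By Lemma 4.1 and Theorem 4.1, its optimal expectation $U_T$ converges.

We compare $U_T$ with $J_T(p)$. A policy of the enlarged model induces an original policy, continued arbitrarily once phase $m+1$ begins. Let $\ell^*$ be the final register. Let $C'$ be the total cost incurred in phases $1,\dots,m$, divided by $T$. The belief is constant in phase $m+1$, and $|N_{m+1}/T-1|\le\Theta$. Hence
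$$|EG-EF(B(\ell^*))|\le E\Theta,\qquad|C'-C_T|\le\Theta.\tag{6.1}$$

Let $\mathcal Y_t$ be generated by the signals and actions up to time $t$. For $j\le m$ put
$$\zeta_j=\frac1T\sum_{t<2T\text{ in phase }j}\Big(c(\xi_t,\Delta_t)-E[c(\xi_t,\Delta_t)\mid\mathcal Y_t,\ell_j]\Big).$$
Given $\mathcal Y_t$, the hidden states form a Markov chain. So, for $t$ in phase $j$, conditioning also on the hidden history before that phase does not change the conditional expectation above.

It follows that the $\zeta_j$ are martingale differences with respect to the full histories at the starts of the phases. Since $|\zeta_j|\le2N_j/T$,
$$E\Big|\sum_j\zeta_j\Big|^2\le8E\max_{j\le m}\frac{N_j}T\le8\Big(\frac1m+E\Theta\Big).$$

At any time, the truncation by $\sigma$ matters only if the true current entry $\ell_j$ has posterior probability below $\sigma$. This has probability at most $|I|\sigma$, and the error is then at most 1. Therefore
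$$E|C'-B(\ell^*)|\le\sqrt{8(1/m+E\Theta)}+2|I|\sigma\le\frac4{\sqrt m}+2\sqrt m\,E\Theta.$$
Together with (6.1), this gives
$$|EG-EF(C_T)|\le\frac4{\sqrt m}+(2+2\sqrt m)E\Theta.$$

Thus $U_T\le J_T(p)+4/\sqrt m$. Conversely, run any original policy with phase changes at the times $\lfloor jT/m\rfloor$. Then $\Theta\le m/T$, so $J_T(p)\le U_T+4/\sqrt m+o(1)$. The upper and lower limits of $J_T(p)$ therefore differ by at most $8/\sqrt m$, for every $m$. ∎

The argument of Corollary 4.1 now gives the following.

**Corollary 6.1.** In every finite POMDP, for each $p$ and almost every $\alpha\in\mathbb R^k$, the optimal probability $\sup_\pi P_p^\pi(C_T\le\alpha)$ converges.

The infinite-horizon formula of Theorem 5.1, in contrast, can fail in a finite POMDP.

**Example 6.1.** The hidden states are $(s,L)$ and $(s,H)$, for sides $s=0,1$, and an absorbing state $\dagger$. The side and absorption are observed. The process starts at $(0,L)$, and there are two actions.

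- *Wait.* From $(s,L)$, with probability $1/3$ each, the process stays silently, moves silently to $(s,H)$, or stays and signals a reset. From $(s,H)$ it stays silently with probability $1/3$. Otherwise it returns to $(s,L)$ and signals a reset.
- *Jump.* The process moves from $(s,H)$ to $(1-s,L)$, and from $(s,L)$ to $\dagger$.

After exactly $n$ consecutive silent waits, the posterior probability of $L$ is $1/(n+1)$. So the controller can change sides with arbitrarily small risk, and the invariant belief measures of perpetual waiting on the two sides belong to one class. If $\varphi$ is the smaller of the frequencies of the two sides, then $L_1=1/2$.

A wait is silent with probability at most $2/3$. By the Borel–Cantelli lemma, for all large $t$ the current silent run is shorter than $5\log t$. A jump at such a time is fatal with conditional probability at least $1/(1+5\log t)$.

If $\liminf_T\varphi(\hat\mu_T)>0$, then for some $N$ every interval $[N^j,N^{j+1})$ with $j$ large contains a jump. The conditional probabilities of absorption then have an infinite sum, and the conditional Borel–Cantelli lemma forces absorption. Hence $\liminf_T\varphi(\hat\mu_T)=0$ almost surely under every policy.
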